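# A Short Proof of the Focussed Information Criterion Theorem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The focussed information criterion of Claeskens and Hjort rests on a limit theorem for submodel estimators under local misspecification, together with an unbiased estimate of the resulting risk. The established proof treats the score under a moving true distribution and then inverts a partitioned information matrix for each submodel.

This article gives a shorter argument. One triangular change of coordinates turns all submodel estimators, to first order, into orthogonal projections of a single vector, and the criterion then follows from Pythagoras' theorem. We assume a smooth log-likelihood with asymptotically normal score and locally stable observed information, consistent estimators, and a differentiable focus parameter. The probabilistic conditions are needed only under the narrow model, and cover the usual i.i.d. and regression settings. The connection to the AIC comes from the same projection. So does the limit of the Kullback–Leibler loss, under the customary extra smoothness condition on that loss.

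**KEY WORDS:** *Akaike's information criterion, change of measure, focussed information criterion, local misspecification, orthogonal projection*

## 1. Introduction and summary

A model that estimates one quantity well may estimate another badly. Claeskens and Hjort (2003), referred to below as CH, turned this observation into a selection method, the FIC. Their article has no numbered theorem. Its main result is the chain of statements CH (2.3)–(2.5) and (3.1)–(3.3), which give the limit distribution of every submodel estimator, its risk, and the FIC as an unbiased estimate of that risk up to a constant. Two further Results connect the method with the AIC. All of these are proved here, including the limit distribution, which CH import from a companion article.

*1.1. Earlier proofs and related ideas.* The limit distribution is due to Hjort and Claeskens (2003a, Lemmas 3.1–3.3), and the argument has three stages. First the limit of the score is found under the moving true distribution. Next the likelihood equations of each submodel are solved in terms of that submodel's inverse information matrix. Finally this inverse is partitioned and the terms are regrouped into two independent normal contributions. Hjort (1993) has the precursor for one extra parameter, and Claeskens and Hjort (2008b) give a book-length account. The recent review by Claeskens and Hjort (2026) calls the result Master Theorem I, and remarks on the matrix book-keeping that goes with it.

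The ideas used below have classical sources. Constrained likelihood estimators have been viewed as nearest points in the information metric since Chernoff (1954); see also van der Vaart (1998, Ch. 16) and Klaassen and Susyanto (2015). Closest to our setting is Hansen (2016), who expresses restricted and unrestricted estimators through one Gaussian vector under local asymptotics. Orthogonalising parameters is familiar from Cox and Reid (1987). Passing from a null distribution to a local alternative by likelihood ratio weighting is the idea of Le Cam's third lemma (Le Cam, 1960; van der Vaart, 1998, Ch. 6), and we prove the case we need. The unbiasedness identity is a one-direction version of that behind Mallows's (1973) $C_p$. CH themselves observe that their matrix $H_S$ is a projection, and standardise their limit variable in their Section 6.

*1.2. The present argument.* The simplification comes from standardising the whole parameter before any estimator is computed, and from doing so with a triangular square root of the information matrix. The protected parameters are free in every submodel, so this choice makes all the submodel projections block diagonal at once. The quantities in the FIC formula are then just the blocks of one projection, one gradient and one Gaussian vector. Nothing remains to be regrouped.

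Section 2 states the theorem and Section 3 contains its entire proof. Section 4 checks the conditions in standard settings. Section 5 gives the two Results on the AIC and compares the argument with earlier ones. Those two Results are proved in Section 6.

## 2. The framework and the theorem

*2.1. Models and notation.* Let $Y_1,\ldots,Y_n$ be independent, with densities $f(y\,|\,x_i,\xi)$. The covariates $x_i$ are absent in the i.i.d. case. The parameter $\xi=(\theta,\gamma)$ has $p+q$ components, and $\xi_0=(\theta_0,\gamma_0)$ is an inner point of the parameter space. Write $P_0$ for the distribution of the sample under $\xi_0$, and $P_n$ for its distribution under the true value
$$\xi_n=(\theta_0,\gamma_0+\delta/\sqrt n).$$
The log-densities are taken to be finite and twice continuously differentiable in $\xi$ on an open ball $N$ around $\xi_0$. The log-likelihood is $\ell_n$, and primes denote gradients and Hessians.

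For $S\subset\{1,\ldots,q\}$, submodel $S$ fixes $\gamma_j=\gamma_{0,j}$ for $j\notin S$. Its maximum likelihood estimator is $\widehat\xi_S$; a local maximiser will do. The focus parameter $\mu(\xi)$ is differentiable at $\xi_0$. Put
$$\widehat\mu_S=\mu(\widehat\xi_S),\quad \mu_{\rm true}=\mu(\xi_n),\quad D_n=\sqrt n(\widehat\gamma_{\rm full}-\gamma_0),\quad {\rm AIC}_{n,S}=2\ell_n(\widehat\xi_S)-2|S|.$$

Let $J$ be the positive definite information matrix, with blocks $J_{00},J_{01},J_{10},J_{11}$, and let $\pi_S$ be the matrix that selects the coordinates in $S$. As in CH, define
$$K=(J_{11}-J_{10}J_{00}^{-1}J_{01})^{-1},\quad K_S=(\pi_SK^{-1}\pi_S^{\rm t})^{-1},\quad H_S=K^{-1/2}\pi_S^{\rm t}K_S\pi_SK^{-1/2},$$
$$\omega=J_{10}J_{00}^{-1}\tfrac{\partial\mu}{\partial\theta}-\tfrac{\partial\mu}{\partial\gamma},\qquad \omega_S=\pi_S\omega,\qquad \tau_0^2=(\tfrac{\partial\mu}{\partial\theta})^{\rm t}J_{00}^{-1}\tfrac{\partial\mu}{\partial\theta}.$$
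Derivatives are taken at $\xi_0$, and square roots are symmetric. For $S=\emptyset$, both $H_S$ and $\omega_S^{\rm t}K_S\omega_S$ are zero. We abbreviate $G_S=K^{1/2}H_SK^{-1/2}$.

*2.2. Conditions.* We require the following, all under $P_0$.

**(A)** $n^{-1/2}\ell_n'(\xi_0)\to_d{\rm N}_{p+q}(0,J)$.

**(B)** $\sup_{\|\xi-\xi_0\|\le\rho_n}\|n^{-1}\ell_n''(\xi)+J\|\to_p0$ whenever $\rho_n\to0$.

**(C)** Each $\widehat\xi_S$ exists with probability tending to one, and $\widehat\xi_S\to_p\xi_0$.

Section 4 derives (A) and (B) from the classical regularity conditions, and shows that (C) may instead be assumed under $P_n$.

*2.3. The statement.* Let $M\sim{\rm N}_p(0,J_{00})$ and $D\sim{\rm N}_q(\delta,K)$ be independent.

**THEOREM.** *Assume the setup of Section 2.1 and conditions (A)–(C).*

*(i) Under $P_n$, jointly over all $S$, we have $D_n\to_d D$ and*
$$\sqrt n(\widehat\mu_S-\mu_{\rm true})\to_d\Lambda_S=(\tfrac{\partial\mu}{\partial\theta})^{\rm t}J_{00}^{-1}M+\omega^{\rm t}(\delta-G_SD),\tag{2.1}$$
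$${\rm AIC}_{n,S}-{\rm AIC}_{n,\emptyset}\to_d{\rm AIC}_S=D^{\rm t}K^{-1/2}H_SK^{-1/2}D-2|S|.\tag{2.2}$$

*(ii) The limiting risk $r(S)={\rm E}\Lambda_S^2$ is*
$$r(S)=\tau_0^2+\omega_S^{\rm t}K_S\omega_S+\{\omega^{\rm t}(I-G_S)\delta\}^2.\tag{2.3}$$
*For every $\delta$, the criterion*
$${\rm FIC}_S=\{\omega^{\rm t}(I-G_S)D\}^2+2\,\omega_S^{\rm t}K_S\omega_S\tag{2.4}$$
*has mean $r(S)-\tau_0^2+\omega^{\rm t}K\omega$. The added constant does not depend on $S$.*

*(iii) Form $\widehat{\rm FIC}_S$ from (2.4) by inserting $D_n$ for $D$, along with estimates of $J$ and $\mu'(\xi_0)$ that are consistent under $P_0$ or under $P_n$. Then $\widehat{\rm FIC}_S\to_d{\rm FIC}_S$ under $P_n$, jointly over $S$ and with the limits in (i).*

## 3. The FIC from one projection

*3.1. Triangular coordinates.* Set
$$R=\begin{pmatrix}J_{00}^{1/2}&J_{00}^{-1/2}J_{01}\\0&K^{-1/2}\end{pmatrix},\qquad g=\begin{pmatrix}J_{00}^{-1/2}\,\partial\mu/\partial\theta\\-K^{1/2}\omega\end{pmatrix}.$$
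The definitions of $K$ and $\omega$ say exactly that
$$R^{\rm t}R=J\quad\text{and}\quad R^{\rm t}g=\mu'(\xi_0).$$
Use $h=\sqrt n\,R(\xi-\xi_0)$ as the parameter, and let $\widehat h_S$ correspond to $\widehat\xi_S$. The true value becomes a fixed vector $h_0$, with lower block $K^{-1/2}\delta$.

In submodel $S$ the upper block of $h$ is free, because $\theta$ is. The lower block ranges over the column space of $B=K^{-1/2}\pi_S^{\rm t}$, and $B(B^{\rm t}B)^{-1}B^{\rm t}=H_S$. Thus, within $N$, the submodel is the linear subspace with orthogonal projection
$$\Pi_S=\begin{pmatrix}I_p&0\\0&H_S\end{pmatrix},\quad\text{of rank }p+|S|.\tag{3.1}$$

*3.2. The estimators are nearly projections.* Let $\lambda_n(h)=\ell_n(\xi)-\ell_n(\xi_0)$ and $X_n=\lambda_n'(0)$. Let $\varepsilon_n$ be the supremum of the operator norm $\|\lambda_n''(h)+I\|$ over the ball $\|h\|\le\|h_0\|+\max_S\|\widehat h_S\|$. Put $\varepsilon_n=1$ if an estimator does not exist or the ball extends beyond $N$.

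By (C), this ball shrinks to $\xi_0$ in $P_0$-probability on the original scale. Since $R^{\rm t}R=J$, conditions (A) and (B) give
$$X_n\to_dX_0\sim{\rm N}_{p+q}(0,I)\quad\text{and}\quad\varepsilon_n\to_p0\qquad\text{under }P_0.$$

On the event $\varepsilon_n<1$, Taylor's theorem gives, throughout the ball,
$$\|\lambda_n'(h)-X_n+h\|\le\varepsilon_n\|h\|,\qquad\big|\lambda_n(h)-h^{\rm t}X_n+\tfrac12\|h\|^2\big|\le\tfrac12\varepsilon_n\|h\|^2.\tag{3.2}$$
The likelihood equations are $\Pi_S\lambda_n'(\widehat h_S)=0$, and $\Pi_S\widehat h_S=\widehat h_S$. Applying $\Pi_S$ to the vector in the first inequality therefore yields $\|\widehat h_S-\Pi_SX_n\|\le\varepsilon_n\|\widehat h_S\|$. As $\|\widehat h_S\|\le\|\widehat h_S-\Pi_SX_n\|+\|X_n\|$, we obtain
$$\|\widehat h_S-\Pi_SX_n\|\le\frac{\varepsilon_n}{1-\varepsilon_n}\|X_n\|\quad\text{for all }S.\tag{3.3}$$

*3.3. From the narrow model to the true one.* Let $T_n$ be any random vector tending to zero in $P_0$-probability. We claim that
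$$(X_n,T_n)\to_d(X,0)\quad\text{under }P_n,\qquad\text{where }X\sim{\rm N}_{p+q}(h_0,I).\tag{3.4}$$
The density of $P_n$ with respect to $P_0$ is $e^{\lambda_n(h_0)}$. By (3.2), $\lambda_n(h_0)=h_0^{\rm t}X_n-\frac12\|h_0\|^2+o_p(1)$ under $P_0$. So for continuous $\varphi$ with values in $[0,1]$,
$$\liminf{\rm E}_n\varphi(X_n,T_n)=\liminf{\rm E}_0\,\varphi(X_n,T_n)e^{\lambda_n(h_0)}\ge{\rm E}\,\varphi(X_0,0)e^{h_0^{\rm t}X_0-\|h_0\|^2/2}={\rm E}\,\varphi(X,0).$$
For the inequality, truncate the exponential at a constant, take the limit in $n$, and let the constant grow. The same bound for $1-\varphi$ gives the matching upper bound, which proves (3.4).

*3.4. The limit distributions.* Take $T_n=\varepsilon_n$. Then (3.3) and (3.4) give, under $P_n$ and jointly over $S$,
$$\widehat h_S=\Pi_SX_n+o_p(1)\to_d\Pi_SX.\tag{3.5}$$
Differentiability of $\mu$ and the second part of (3.2) now yield
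$$\sqrt n(\widehat\mu_S-\mu_{\rm true})=g^{\rm t}(\widehat h_S-h_0)+o_p(1)\to_d g^{\rm t}(\Pi_SX-h_0),\qquad 2\lambda_n(\widehat h_S)\to_d\|\Pi_SX\|^2.$$
Define $M$ and $D$ by naming the two blocks of the standard normal vector $X-h_0$:
$$X-h_0=\begin{pmatrix}J_{00}^{-1/2}M\\K^{-1/2}(D-\delta)\end{pmatrix}.$$
They are independent and have the stated distributions, and the lower block of $X$ is $K^{-1/2}D$. The lower block of $\widehat h_{\rm full}$ is $K^{-1/2}D_n$, so $D_n\to_dD$. By (3.1), $g^{\rm t}(\Pi_SX-h_0)$ is the $\Lambda_S$ of (2.1), and $\|\Pi_SX\|^2-\|\Pi_\emptyset X\|^2$ is the quadratic form in (2.2). This proves (i).

*3.5. The risk and its estimate.* Put $g_S=\Pi_Sg$. Then $\Lambda_S=g_S^{\rm t}(X-h_0)-(g-g_S)^{\rm t}h_0$, so
$$r(S)=\|g_S\|^2+\{(g-g_S)^{\rm t}h_0\}^2.$$
The variable $(g-g_S)^{\rm t}X$ has mean $(g-g_S)^{\rm t}h_0$. By Pythagoras, its variance is $\|g\|^2-\|g_S\|^2$. Hence
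$$\widehat r(S)=\{(g-g_S)^{\rm t}X\}^2+2\|g_S\|^2-\|g\|^2\tag{3.6}$$
is unbiased for $r(S)$.

By (3.1), $\|g_S\|^2=\tau_0^2+\omega_S^{\rm t}K_S\omega_S$, and in particular $\|g\|^2=\tau_0^2+\omega^{\rm t}K\omega$. Also $(g-g_S)^{\rm t}X=-\omega^{\rm t}(I-G_S)D$, and likewise with $(h_0,\delta)$ in place of $(X,D)$. These give (2.3) and $\widehat r(S)={\rm FIC}_S+\tau_0^2-\omega^{\rm t}K\omega$, which proves (ii).

Finally, (2.4) is continuous in $(D,J,\mu'(\xi_0))$. Estimates that are consistent under $P_0$ remain so under $P_n$, by (3.4) with $T_n$ equal to their errors. Slutsky's theorem gives (iii). ∎

## 4. The conditions in standard settings

*4.1. Independent and identically distributed data.* Let $W_i(\xi)$ be the Hessian of the $i$th log-density. Suppose that under $P_0$ the score at $\xi_0$ has mean zero and variance $J=-{\rm E}_0W_1(\xi_0)$, and that $\sup_{\xi\in N}\|W_1(\xi)\|$ has finite mean. Then (A) is the ordinary central limit theorem.

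With $m_i(\rho)=\sup_{\|\xi-\xi_0\|\le\rho}\|W_i(\xi)-W_i(\xi_0)\|$, the supremum in (B) is at most
$$\Big\|n^{-1}\sum_{i=1}^nW_i(\xi_0)+J\Big\|+n^{-1}\sum_{i=1}^nm_i(\rho_n).\tag{4.1}$$
The first term tends to zero by the law of large numbers. The mean of the second tends to zero by dominated convergence. This proves (B).

The classical conditions with dominated third derivatives (Lehmann, 1983, Section 6.4) imply these assumptions. No integrability condition under $P_n$ is needed.

*4.2. Regression data.* Suppose that under $P_0$ the scores at $\xi_0$ have mean zero and variances $J(x_i)=-{\rm E}_0W_i(\xi_0)$, that $n^{-1}\sum_iJ(x_i)\to J$, and that the scores satisfy Lindeberg's condition. Then (A) holds.

The first term of (4.1) tends to zero when the $W_i(\xi_0)$ obey the weak law of large numbers, for which uniform integrability suffices. The second does so when $\limsup_nn^{-1}\sum_i{\rm E}_0m_i(\rho)\to0$ as $\rho\to0$. This is the case if the third derivatives are dominated by variables whose average mean stays bounded. Then (B) holds too.

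*4.3. Consistency.* Condition (C) only ensures that the right maximiser is used. Under (A) and (B), with $P_0$-probability tending to one,
$$\lambda_n(h)\le\|X_n\|\,\|h\|-\tfrac14\|h\|^2<0=\lambda_n(0)\quad\text{on the sphere }\|h\|=n^{1/4}.$$
Every submodel then has a local maximiser inside the sphere, and such maximisers satisfy (C). They are global when the log-likelihood is concave.

Consistency under $P_n$ also implies (C). For any events $F_n$ and any constant $c$,
$$P_0(F_n)\le P_0\{\lambda_n(h_0)<-c\}+e^cP_n(F_n),$$
and $\lambda_n(h_0)$ is bounded in $P_0$-probability by (A), (B) and Taylor's theorem. Thus $P_n(F_n)\to0$ implies $P_0(F_n)\to0$.

*4.4. Exact risk in linear regression.* Let the $Y_i$ have means $x_i^{\rm t}\theta+z_i^{\rm t}\gamma$ and common variance $\sigma^2$, with a design of full rank and $\gamma_0=0$. Take $\ell_n$ to be the residual sum of squares times $-1/(2\sigma^2)$, and $J=-\ell_n''/n$.

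Then $\lambda_n''=-I$, so $\widehat h_S=\Pi_SX_n$ exactly. The vector $X_n$ has mean $h_0$ and variance matrix $I$, and these two moments are all that Section 3.5 uses. For a linear focus parameter, (2.3) with $\delta=\sqrt n\gamma$ is therefore exactly $n$ times the mean squared error of the least squares estimator. This recovers CH's Section 5.5, with no normality assumption.

## 5. Discussion

*5.1. The* AIC *as an averaged* FIC. Let $\nu$ be a distribution over focus parameters such that
$$\int\mu'(\xi_0)\mu'(\xi_0)^{\rm t}\,{\rm d}\nu=J.\tag{5.1}$$
In CH's Section 5.6, $\mu=\log f(y,\cdot)$ with $y$ drawn from the narrow model, and (5.1) says that $J$ is the variance of the score. The regression version in their Section 7.2 also averages over the covariate distribution. Averaged criteria are developed further by Hjort and Claeskens (2003b) and Claeskens and Hjort (2008a).

**RESULT 1.** *Under (5.1), the average limiting risk $\int r(S)\,{\rm d}\nu$ equals*
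$${\rm risk}_S=p+|S|+\delta^{\rm t}K^{-1/2}(I-H_S)K^{-1/2}\delta,\tag{5.2}$$
*and $p-q+D^{\rm t}K^{-1}D-{\rm AIC}_S$ is unbiased for it.*

*5.2. Kullback–Leibler loss.* Let $k_n(\xi)=n^{-1}{\rm E}_n\{\ell_n(\xi_n)-\ell_n(\xi)\}$, the Kullback–Leibler distance per observation from the truth to $\xi$. This is an integral under $P_n$, and needs a condition of its own. The following makes precise the one used in CH's Section 9.2.

**(D)** For large $n$, $k_n$ is twice continuously differentiable on $N$, and $\sup_{\|\xi-\xi_0\|\le\rho_n}\|k_n''(\xi)-J\|\to0$ whenever $\rho_n\to0$.

**RESULT 2.** *Under (A)–(D), $2n\,k_n(\widehat\xi_S)$ converges in distribution under $P_n$ to a variable with mean (5.2).*

*5.3. Model averaging.* Let the weights $c(S\,|\,d)$ sum to one and be continuous at Lebesgue almost every $d$. Since the convergence in the Theorem is joint, the continuous mapping theorem gives
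$$\sqrt n\Big\{\sum_Sc(S\,|\,D_n)\widehat\mu_S-\mu_{\rm true}\Big\}\to_d\sum_Sc(S\,|\,D)\Lambda_S.$$
This is the limit behind CH's performance analysis.

*5.4. What has been saved.* The table compares the established proof with the present one.

| Task | Established proof | Present proof |
|---|---|---|
| Behaviour under $P_n$ | Recompute the moments of the score, then use triangular-array limit theorems for score and Hessian | One change of measure, (3.4) |
| Submodel estimators | Solve a linear system with each submodel's information matrix | One inequality, (3.3) |
| Arriving at $\omega$ and $H_S$ | Partition each inverse and regroup | They are read from $g$ and $\Pi_S$ |
| Independence of $M$ and $D$ | A covariance calculation | Disjoint blocks of a standard normal vector |
| Unbiasedness | Substitute $DD^{\rm t}-K$ and expand | Pythagoras |
| The two Results | Two separate matrix calculations | Both concern $\lVert\Pi_SX-h_0\rVert^2$ |

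One could also start from general results on restricted estimators, such as those of Hansen (2016) or van der Vaart (1998, Ch. 16). These give a projection in the information metric. They must themselves be proved, and the third and fourth tasks in the table remain before (2.1) is reached. Here (3.3) supplies both the $\sqrt n$ rate and the projection, and the triangular form of $R$ disposes of those two tasks. The outside tools are Taylor's theorem and the basic limit theorems of probability.

As in CH, limiting risk means the second moment of the limit distribution, and convergence of finite-sample moments is not claimed. Their Section 8, a separate extension to true densities outside the widest model, is not treated.

## 6. Proofs of the two Results

*6.1. Proof of Result 1.* Since $R^{\rm t}g=\mu'(\xi_0)$ and $R^{\rm t}R=J$, condition (5.1) says that $\int gg^{\rm t}\,{\rm d}\nu=I$. Hence
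$$\int\Lambda_S^2\,{\rm d}\nu=\|\Pi_SX-h_0\|^2=\|\Pi_S(X-h_0)\|^2+\|(I-\Pi_S)h_0\|^2.\tag{6.1}$$
By (3.1), the first term on the right is $\chi^2_{p+|S|}$ and the second is the quadratic form in (5.2). Taking means gives (5.2). Integrating the unbiased estimate (3.6) with respect to $\nu$ gives
$$\|(I-\Pi_S)X\|^2+2(p+|S|)-(p+q)=p-q+D^{\rm t}K^{-1}D-{\rm AIC}_S.\qquad∎$$

*6.2. Proof of Result 2.* The function $k_n$ is nonnegative and vanishes at $\xi_n$, so its gradient vanishes there too. Taylor's theorem at $\xi_n$, together with (D) and (3.5), gives
$$2n\,k_n(\widehat\xi_S)=\|\widehat h_S-h_0\|^2+o_p(1)\to_d\|\Pi_SX-h_0\|^2.$$
This is the variable in (6.1), whose mean is (5.2). ∎
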